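# Adaptive Importance Sampling Below the Matrix–Vector Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive importance sampling directs a solver to the coordinates that currently matter, but updating the sampling distribution normally costs a pass over the data. We show that this cost can be amortized so well that adaptive sampling overtakes the best full-gradient methods, with no assumption on conditioning or on the sparsity pattern. For the Lasso and sparse logistic regression with $d$ samples and input size $N$, we reach duality gap $\varepsilon$ in time $\tilde O(NK^{1/4})+d\cdot\mathrm{poly}(K,\log N)$. Here $K\propto1/\varepsilon$ is the iteration count of a non-accelerated method, and accelerated methods take time $NK^{1/2}$. For linear separation with margin $\gamma$, our leading term is $\tilde O(N\gamma^{-1/2})$. The best previous exponent was $2/3$, which is optimal for deterministic methods based on matrix–vector products.

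## 1 Introduction

Solvers for large sparse learning problems save work by visiting few coordinates at a time. Perekrestenko, Cevher and Jaggi (2017) showed that it pays to draw these coordinates from a distribution that follows the current iterate, even without a strongly convex regularizer. They also identified the price: recomputing the distribution takes a pass over the data, so one adaptive iteration costs as much as a full gradient.

The underlying question is whether adaptivity lowers the *total running time* in the worst case. The benchmark has risen since 2017. Accelerated methods find a separating hyperplane of margin $\gamma$ in $\tilde O(1/\gamma)$ passes. It is now known that $\tilde\Theta(\gamma^{-2/3})$ matrix–vector products are necessary and sufficient for deterministic algorithms (Kornowski and Shamir, 2025; Karmarkar et al., 2026a).

In this work we go below that benchmark with a method whose sampling distribution changes at every iteration. It applies to the template

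$$\min_{\alpha\in\mathbb R^n_{\ge0}}\ f(A\alpha)+c^\top\alpha, \tag{1}$$

where $A=[a_1,\dots,a_n]\in\mathbb R^{d\times n}$ and $f$ is smooth and convex. After splitting variables by sign, (1) is the problem $\min f(A\alpha)+\sum_i g_i(\alpha_i)$ with positively homogeneous convex $g_i$. It includes the Lasso, sparse logistic regression, nonnegative least squares and the dual of the hard-margin support vector machine (SVM).

**Contributions.**

- We solve (1) to duality gap $\varepsilon$ with the work of $\tilde O(\varepsilon^{-1/4})$ passes, plus a term that depends only polylogarithmically on $n$ (Theorem 3.5).
- For the hard-margin SVM, this lowers the leading term of the running time from $N\gamma^{-2/3}$ to $N\gamma^{-1/2}$ (Corollary 4.2).
- We introduce a sampling rule that measures each violation in the units of an auxiliary ellipsoid, and we prove that this ellipsoid moves slowly.
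- We give a sampler that draws exactly from this rule while rereading the densest rows of $A$ only rarely.

*Outline:* Section 2 sets up the problem and the algorithm. Section 3 contains the main results. Section 4 treats applications and compares costs. Section 5 discusses earlier work and limitations. The longer proofs are in Appendix A.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $x_+=\max\{x,0\}$. The input size is $N:=\mathrm{nnz}(A)+n+d$, and $A$ is stored both by rows and by columns. We normalize so that $\|a_i\|\le1$.

Time counts real arithmetic operations, including $\exp$, $\log$, square roots, floors, and uniform or Gaussian draws. The failure probability is $\delta\le1/2$. The notation $\tilde O$ hides polylogarithmic factors in $N$, $1/\delta$ and the accuracy parameter. Every $\mathrm{poly}$ has absolute degree.

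### 2.1 Primal-dual setup

Let $f$ be convex and $1/\beta$-smooth. Suppose (1) has a minimizer with $\|\alpha^\star\|_1\le B$, where $B$ is known. We use the pair

$$\mathcal O_A(\alpha):=f(A\alpha)+c^\top\alpha,\qquad \alpha\ge0,\tag{A}$$

$$\mathcal O_B(w):=\max_{\|x\|\le B}\big(x^\top w-f(x)\big)+B\max_i\,(-a_i^\top w-c_i)_+ .\tag{B}$$

As in the Lipschitzing trick of Dünner et al. (2016), the bound $B$ keeps the dual finite.

**Duality gap.** Taking $x=A\alpha^\star$ shows that $\mathcal O_B(w)\ge-\mathcal O_A(\alpha^\star)$ for all $w$. Hence $G(\alpha,w):=\mathcal O_A(\alpha)+\mathcal O_B(w)$ bounds the suboptimality of $\alpha$. For a target gap $\varepsilon$ we put

$$K:=\max\{1,\ B^2/(\beta\varepsilon)\}.$$

### 2.2 A conic subproblem

We will reduce (1) to $O(1+\log K)$ approximate projections onto a cone.

Let $y$ be a unit vector and $\gamma\in(0,1/2]$. Let $\mathcal V$ be a nonempty set of *side vectors* of norm at most $1/\gamma$, which will encode $f$. It is accessed by an oracle that, given $u$ with $y^\top u\ge0$, maximizes $v^\top u$ over $\mathcal V$ to a requested additive accuracy. For $S\subseteq[n]$ let

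$$\mathcal K_S:=\{u:\ y^\top u\ge0,\quad a_i^\top u\le0\ \ (i\in S),\quad v^\top u\le0\ \ (v\in\mathcal V)\}.$$

**Definition 2.1.** A pair $(u,S)$ *solves the conic subproblem* if $a_i^\top u\le\gamma$ for all $i\in[n]$, $v^\top u\le\gamma$ for all $v\in\mathcal V$, and

$$\|u-y\|^2\le\mathrm{dist}(y,\mathcal K_S)^2+\tfrac1{16}.$$

For a sufficiently large absolute constant $C$, set

$$L=\Big\lceil C\log\frac N{\gamma\delta}\Big\rceil,\qquad R=\frac{3L}\gamma,\qquad T=\lceil L^5R\rceil,\qquad \xi=\Big(\frac{\gamma}{32LT}\Big)^2,$$

$$h=\min\{d,\lceil1/\gamma\rceil\},\qquad \mu=\frac1{64hL}.$$

Let $\tau_t=\gamma(1+\theta)^t$, with $\theta$ chosen so that $\tau_T=R$. Then

$$\frac1T\le\theta\le\frac{2L}T,\qquad \frac{\theta^2}\mu=O(L^{-8}),\qquad \xi\le\theta^2\gamma^2\le\frac{\mu\gamma^2}2. \tag{2}$$

The choice of $C$ makes $L$ exceed every absolute constant below. It also makes $e^L$ exceed every polynomial in $N,L,1/\gamma,1/\delta$ that occurs below.

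### 2.3 Scores

Let $n_j$ be the number of nonzeros in row $j$ of $A$, and let $H$ index the $h$ rows with the largest $n_j$. We call these rows *heavy* and the others *light*. Let $I_H\in\mathbb R^{d\times h}$ consist of the heavy coordinate vectors.

A *state* is a pair $z=(u,E)\in\mathbb R^d\times\mathbb R^{d\times h}$ whose heavy block $X:=E_H$ is invertible. It describes the $h$-dimensional ellipsoid $\{u+Eg:\|g\|\le1\}$.

**Definition 2.2 (Score).** The width and the score of column $i$ are

$$\sigma_i(z):=\sqrt{1+\|E^\top a_i\|^2},\qquad r_i(z):=r\big(a_i^\top u,\sigma_i(z)\big),\quad\text{where}\quad r(x,\sigma):=\frac{x-3L}\sigma+\log\sigma+L .$$

Two implications are immediate:

$$r_i(z)\le L\ \Rightarrow\ a_i^\top u\le3L,\qquad\qquad a_i^\top u\le1\text{ and }\|E\|\le1\ \Rightarrow\ r_i(z)<0. \tag{3}$$

**Lemma 2.3.** Suppose $r(x,\sigma)\le L$, $1\le\sigma\le e^L$ and $0<\eta\le1$. If $|x'-x|\le\eta\sigma/8$ and $|\sigma'-\sigma|\le\eta\sigma/(8L)$, then $|r(x',\sigma')_+-r(x,\sigma)_+|\le\eta$.

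*Proof.* Put $\psi=(x-3L)/\sigma\le0$, $x'=x+\epsilon_1\sigma$ and $\sigma'=(1+\epsilon_2)\sigma$. The score changes by

$$\frac{\epsilon_1-\psi\epsilon_2}{1+\epsilon_2}+\log(1+\epsilon_2),$$

which is at most $\eta(\frac12+\frac{|\psi|}{6L})$ in absolute value. This suffices if $|\psi|\le3L$. Otherwise $r(x,\sigma)\le2L-|\psi|\le-|\psi|/3$, and both scores are negative. ∎

### 2.4 The working-set method

A *working set* is a list of constraints of two forms:

- $r_i(z)\le\ell$, with $\ell\in[0,L]$;
- $v^\top u\le\ell$, with $v\in\mathcal V$ and $\ell\ge1$.

Let $S$ be the set of columns that appear in it. Let $\mathcal Z$ be the set of states that satisfy these constraints and $y^\top u\ge0$. Over $\mathcal Z$ we minimize

$$\Psi_\tau(z):=\tfrac12\|u-\tau y\|^2+\tfrac12\|E\|_F^2-\mu\tau^2\log|\det X| .$$

A *$\xi$-minimizer* is a point of $\mathcal Z$ within $\xi$ of the minimum.

Both $\mathcal Z$ and $\Psi_\tau$ are invariant under rotations $E\mapsto EO$, so we may restrict to symmetric positive definite $X$, written $X\succ0$. There $\Psi_\tau$ is $1$-strongly convex. The constraints are convex, because $r_i\le\ell$ is equivalent to

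$$\Gamma(\sigma_i)\le3L-a_i^\top u,\qquad \Gamma(\sigma):=\sigma(\log\sigma+L-\ell), \tag{4}$$

and $\Gamma$ is increasing and convex on $[1,\infty)$.

**Lemma 2.4.** For $\gamma\le\tau\le R$, every $\xi$-minimizer of $\Psi_\tau$ satisfies

$$\|u/\tau-y\|^2\le\mathrm{dist}(y,\mathcal K_S)^2+\tfrac1{16},\qquad\|u\|\le3\tau,\qquad\|E\|\le2\tau\sqrt\mu .$$

Moreover, the minimum over $\mathcal Z$ exceeds the unconstrained minimum by at most $\tau^2$.

*Proof.* Put $\nu=\mu\tau^2$. The terms of $\Psi_\tau$ that involve $E$ are minimized at $\sqrt\nu I_H$. At $E^\circ=\min\{1,\sqrt\nu\}I_H$ they exceed their minimum by at most $\frac{h\nu}2(\log\nu)_+\le\tau^2/64$.

By (3), $(\tau u^\circ,E^\circ)\in\mathcal Z$ for every $u^\circ\in\mathcal K_S$. Since $\xi\le\tau^2/64$, comparison with this state gives the first bound. The choice $u^\circ=0$ gives the second bound and the last claim.

For a unit vector $g$, replacing $E$ by $E(I-\frac12gg^\top)$ preserves feasibility and changes $\Psi_\tau$ by $\nu\log2-\frac38\|Eg\|^2$. This change is at least $-\xi\ge-\nu/2$, so $\|Eg\|^2\le4\nu$. ∎

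**Algorithm 1** (Adaptive sampling for the conic subproblem)

1. Start from $z_0=(\gamma y,\gamma\sqrt\mu I_H)$ and an empty working set.
2. For $t=0,\dots,T-1$, set $p_i^{(t)}\propto\exp\big(r_i(z_t)_+\big)$ and repeat the following round until it adds no constraint. Then set $z_{t+1}=z$.
   - Compute a $\xi$-minimizer $z=(u,E)$ of $\Psi_{\tau_{t+1}}$ with $X\succ0$.
   - Draw $LT$ independent indices from $p^{(t)}$. For each drawn $i$ with $r_i(z)>r_i(z_t)_++1/T$, add the constraint $r_i\le r_i(z_t)_+$.
   - Call the oracle at $u$ with accuracy $1/(2T)$. If its answer has $v^\top u>1+(t+\frac12)/T$, add the constraint $v^\top u\le1+t/T$.
3. Return $(u_T/R,\ S)$.

## 3 Adaptive Sampling at Amortized Cost

We first show that the states move slowly. We then use this fact to maintain $p^{(t)}$ cheaply.

### 3.1 Key lemma

The strict convexity of $\Gamma$ leaves room at the midpoint of two states. The ellipsoid can use that room to stretch along the segment joining them.

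**Lemma 3.1.** Let $(u,E),(u',E')\in\mathcal Z$ with $\|u\|,\|u'\|\le3R$, and put $\kappa=1/(216L^3)$. Then the center $(u+u')/2$ and the $d\times(h+1)$ matrix

$$\big[\,(E+E')/2,\ \sqrt\kappa\,(u'-u)\,\big]$$

satisfy all constraints of $\mathcal Z$.

A near-minimizer cannot gain much volume in this way. Its center must therefore be stable in the norm of its own ellipsoid.

**Lemma 3.2.** Let $\gamma\le\tau$ and $\tau'=(1+\theta)\tau\le R$. Let $z$ and $z'$ be $\xi$-minimizers of $\Psi_\tau$ and $\Psi_{\tau'}$ over the same set $\mathcal Z$. Rotate $E'$ so that $M:=X^{-1}X'\succ0$. Then

$$\|u'-u\|+\|E'-E\|_F\le20\,\theta\tau, \tag{5}$$

$$\|M-I\|_F+\|X^{-1}(u'-u)_H\|=O\big(\theta L^{3/2}/\sqrt\mu\big). \tag{6}$$

Over the whole run, (5) bounds the Euclidean length of the path by $O(R)$. The bound (6) sums to only $\tilde O(\sqrt h)$.

**Theorem 3.3.** With probability at least $1-e^{-L/2}$, Algorithm 1 solves the conic subproblem in $\mathrm{poly}(L/\gamma)$ rounds, all scores $r_i(z_t)$ are at most $L$, and consecutive states satisfy (5) and (6). Apart from sampling and oracle calls, it takes time $d\cdot\mathrm{poly}(L/\gamma)$.

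The three proofs are in Appendix A.

### 3.2 Why does the ellipsoid help?

Changing a light coordinate of $u$ affects few scores, whereas changing a heavy one may affect all of them. Simply freezing the heavy coordinates fails, because their motion may cancel the motion of the light ones. The ellipsoid supplies a correction: sliding $u$ a short distance inside it hardly changes any sampling weight.

**Anchors.** The sampler keeps an anchor state $(u^a,E^a)$, initially $z_0$. For the current state define

$$g=X^{-1}(u-u^a)_H,\qquad Q=X^{-1}X^a,\qquad \tilde u=u-Eg,\qquad\tilde E=EQ. \tag{7}$$

The heavy rows of $\tilde u$ and $\tilde E$ equal those of the anchor. If $\|g\|>1/32$, or a singular value of $Q$ leaves $[1-\frac1{64L},1+\frac1{64L}]$, the current state becomes the new anchor. We call this a *refresh*.

**Rounding.** Put $k=L^4$ and $q=L^{-4}$. At the start, draw $J\in\mathbb R^{h\times k}$ with independent $\mathcal N(0,1/k)$ entries, and independent offsets $U_{jl}$ uniform on $[0,1)$. Let $Y=[\tilde u,\tilde EJ]$. Let $\hat Y$ agree with $Y$ on the heavy rows, and set

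$$\hat Y_{jl}=q\lfloor Y_{jl}/q+U_{jl}\rfloor\qquad(j\notin H).$$

The sampler stores $A^\top\hat Y$ and recomputes it at each refresh. Between refreshes it reads row $j$ of $A$ only when an entry $\hat Y_{jl}$ changes.

**Drawing an index.** Write row $i$ of $A^\top\hat Y$ as $(\hat x_i,\hat b_i)\in\mathbb R\times\mathbb R^k$, and put $\hat r_i=r\big(\hat x_i,\sqrt{1+\|\hat b_i\|^2}\big)$. A binary tree holds the weights $\exp((\hat r_i)_+)$. We draw $i$ from the tree, compute $r_i$ exactly, and accept with probability

$$\min\big\{1,\ \exp\big((r_i)_+-(\hat r_i)_+-1\big)\big\}.$$

After a rejection we draw again.

**Theorem 3.4.** With probability at least $1-\delta$, the conic subproblem can be solved with $|S|\le\mathrm{poly}(L/\gamma)$, using $\mathrm{poly}(L/\gamma)$ oracle calls and time

$$\tilde O\Big(N\sqrt h+\frac1\gamma\Big(\sum_{j\notin H}n_j^2\Big)^{1/2}\Big)+d\cdot\mathrm{poly}(L/\gamma). \tag{8}$$

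The first term is $\tilde O(N\gamma^{-1/2})$ for every sparsity pattern.

### 3.3 Main result

**Theorem 3.5.** In the setting of Section 2.1, let $\mathcal T_f$ be the time to evaluate $f$ and $\nabla f$. A randomized algorithm returns, with probability at least $1-\delta$, a pair $\alpha\ge0$, $w\in\mathbb R^d$ with $G(\alpha,w)\le\varepsilon$ in time

$$\tilde O\big(NK^{1/4}\big)+(d+\mathcal T_f)\cdot\mathrm{poly}\big(K,\log(N/\delta)\big).$$

Both theorems are proved in Appendix A.

**Remark 3.6.** The proof of (8) works for every smaller $h\ge1$ as well. If all rows of the data have $O(N/d)$ nonzeros, then $h=1$ gives the leading term $\tilde O(N+N\sqrt{K/d})$. If the $j$-th densest row has $O(Nj^{-a})$ nonzeros for some $a\ge1$, then $h\approx\min\{d,\gamma^{-1/a}\}$ gives $\tilde O(NK^{1/(4a)})$.

## 4 Applications

### 4.1 Lasso and sparse logistic regression

The problem $\min_\alpha f(A\alpha)+\lambda\|\alpha\|_1$ is (1) with columns $\pm a_i$ and $c_i=\lambda$. The squared loss $\frac12\|x-b\|^2$ has $\beta=1$ and the logistic loss has $\beta=4$. Both have $\mathcal T_f=O(d)$. One may always take $B=f(0)/\lambda$.

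**Corollary 4.1.** Both problems can be solved to duality gap $\varepsilon$, with probability at least $1-\delta$, in time $\tilde O(NK^{1/4})+d\cdot\mathrm{poly}(K,\log(N/\delta))$.

While the first term dominates, work equal to $m$ passes thus yields a gap of $\tilde O(B^2/(\beta m^4))$. The guarantee of accelerated methods is $O(B^2/(\beta m^2))$.

### 4.2 Hard-margin SVM

Let $a_i$ be the $i$-th data point multiplied by its label, with at most $s$ nonzeros. Suppose some unit vector $w$ has $a_i^\top w\ge\gamma$ for all $i$.

**Corollary 4.2.** For $\eta\in(0,1/2]$, a hyperplane of margin at least $(1-\eta)\gamma$ can be found, with probability at least $1-\delta$, in time

$$\tilde O\big(N\gamma^{-1/2}\eta^{-1/4}\big)+s\cdot\mathrm{poly}\big(1/(\gamma\eta),\log(N/\delta)\big).$$

*Proof.* The SVM dual is (1) with $f=\frac12\|\cdot\|^2$ and $c_i=-1$. Its minimizers have $\|\alpha^\star\|_1\le\gamma^{-2}=:B$, and its value is at least $-1/(2\gamma^2)$. Theorem 3.5 with $\varepsilon=\eta/(2\gamma^2)$ has $K=2/(\eta\gamma^2)$ and gives $\mathcal O_B(w)\le(1+\eta)/(2\gamma^2)$.

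Let $m=\min_ia_i^\top w$. Taking $x=0$ in (B) gives $m\ge(1-\eta)/2$. Taking $x=w/(\gamma\|w\|)$ then gives $\gamma\|w\|\le m+\eta/2\le m/(1-\eta)$.

For this $f$, gradients preserve supports, and rounding leaves zeros unchanged. Every iterate and side vector is therefore supported on the heavy rows, the extra coordinate of Appendix A.5, and the supports of the selected columns. So $s$ replaces $d$ in the second term. ∎

### 4.3 Computational costs

Table 1 compares leading terms for $n\ge d$. It omits logarithms and additive polynomials in $d$ and $1/\gamma$.

*Table 1: Time to separate data of margin $\gamma$.*

| Method | Leading term |
|---|---|
| Perceptron, one pass per update | $N\gamma^{-2}$ |
| Sublinear perceptron (Clarkson et al., 2012) | $N+n\gamma^{-2}$ |
| Mirror prox (Nemirovski, 2004) | $N\gamma^{-1}$ |
| Variance reduction (Carmon et al., 2019) | $N+\sqrt{Nn}\,\gamma^{-1}$ |
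| Interior point (Lee and Sidford, 2015) | $N\sqrt d$ |
| Ball acceleration and optimal matrix–vector methods (Carmon et al., 2021; Karmarkar et al., 2026a,b) | at least $N\gamma^{-2/3}$ |
| **Corollary 4.2** | $N\gamma^{-1/2}$ |

## 5 A discussion of the results

**Adaptive sampling.** Rules based on residuals and gaps were analyzed by Csiba et al. (2015), Osokin et al. (2016) and Perekrestenko et al. (2017). Cheaper substitutes use safe bounds on the gradient (Stich et al., 2017) or bandit estimates (Salehi et al., 2018). Their gains depend on the instance. In the worst case they do not improve on accelerated methods (Beck and Teboulle, 2009; Fercoq and Richtárik, 2015).

**Faster rates.** The exponent $2/3$ arises from ball acceleration (Carmon et al., 2021) and from optimal matrix–vector methods. Karmarkar et al. (2026b) study the arithmetic cost of the latter for linear separation, and theirs is the closest result to ours. The lower bound of Kornowski and Shamir (2025) does not apply to our algorithm, which reads individual rows and columns.

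Several methods are faster on special inputs. These include coordinate methods when every row and column is sparse (Carmon et al., 2020), sampling methods on dense data (Clarkson et al., 2012; Carmon et al., 2024), and interior point methods for small $d$. To our knowledge, no earlier method has an exponent below $2/3$ for all sparsity patterns, even with an additive polynomial in $d$ and $1/\gamma$.

**Sources of the ingredients.** Sampling constraints by multiplicative weights is due to Clarkson (1995). The $\sqrt h$ path length is in the spirit of the $\sqrt{\mathrm{rank}}$ bound of Lee and Sidford (2014). Inscribed ellipsoids were used for optimization by Tarasov et al. (1988), and Zhen and den Hertog (2018) inscribe them in projections of polytopes through affine rules. Sketching the widths follows Spielman and Srivastava (2011). Carmon et al. (2024) use rejection sampling to hide the randomness of a matrix–vector data structure. What is new here is the score, the stability of a low-dimensional ellipsoid in a high-dimensional body, and its combination with lazy rounding through (7).

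**Conclusion.** On sufficiently large sparse problems, adaptive sampling gives a polynomial gain in total time, even after paying for the distribution. The result is theoretical. The additive polynomial has large degree, far above that of the competing methods, and we report no experiments. The method reoptimizes a working set instead of one coordinate. It does not cover the box constraints of the soft-margin dual, and it does not analyze the gap-per-epoch rule of Perekrestenko et al. We prove no lower bound, and it remains open whether the leading term can be reduced to $\tilde O(N)$.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.1

The linear constraints hold at the midpoint. Fix a constraint (4), and let $s=3L-a_i^\top u$ and $s'=3L-a_i^\top u'$. Put

$$\phi=\Gamma^{-1}(s),\qquad\phi'=\Gamma^{-1}(s'),\qquad\bar\phi=\Gamma^{-1}\Big(\frac{s+s'}2\Big),\qquad m=\frac{\phi+\phi'}2 .$$

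Since $s,s'\le3L+3R\le\Gamma(e^L)$, these numbers lie in $[1,e^L]$, where $\Gamma'\le3L$. Between $\phi$ and $\phi'$ we have $\Gamma''(\sigma)=1/\sigma\ge1/(2m)$. Hence

$$3L(\bar\phi-m)\ \ge\ \frac{s+s'}2-\Gamma(m)\ \ge\ \frac{(\phi-\phi')^2}{16m}.$$

Using $|s-s'|\le3L|\phi-\phi'|$, we obtain

$$\bar\phi^2\ \ge\ m^2+\frac{(\phi-\phi')^2}{24L}\ \ge\ m^2+\kappa\big(a_i^\top(u'-u)\big)^2 .$$

The two states have widths at most $\phi$ and $\phi'$, so $(E+E')/2$ has width at most $m$ by convexity. The augmented matrix therefore has width at most $\bar\phi$, which is (4) at the midpoint. ∎

### A.2 Proof of Lemma 3.2

The rotation exists by the polar decomposition. Let $D=u'-u$ and $\nu=\mu\tau^2$. Let $e^{m_1},\dots,e^{m_h}$ be the eigenvalues of $M$, and put $\bar X=X(I+M)/2$.

Lemma 2.4 allows us to apply Lemma 3.1. The augmented matrix has heavy block $\hat X=[\bar X,\sqrt\kappa D_H]$. Multiply the matrix on the right by an orthonormal basis of the row space of $\hat X$. This increases neither its widths nor its Frobenius norm. It yields a state $\hat z\in\mathcal Z$ whose heavy block has squared determinant

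$$\det(\hat X\hat X^\top)=\det(\bar X)^2\big(1+\kappa\|\bar X^{-1}D_H\|^2\big).$$

The extra column adds at most $\frac\kappa2\|D\|^2\le\frac1{16}\|D\|^2$ to the quadratic terms. Therefore

$$\frac{\Psi_\tau(z)+\Psi_\tau(z')}2-\Psi_\tau(\hat z)\ \ge\ \mathcal G,$$

where

$$\mathcal G:=\frac{\|D\|^2}{16}+\frac{\|E'-E\|_F^2}8+\nu\sum_j\log\cosh\frac{m_j}2+\frac\nu2\log\big(1+\kappa\|\bar X^{-1}D_H\|^2\big).$$

Near-optimality gives $\Psi_\tau(\hat z)\ge\Psi_\tau(z)-\xi$ and $\Psi_{\tau'}(z)\ge\Psi_{\tau'}(z')-\xi$. Consequently

$$\begin{aligned}2\mathcal G&\le(\Psi_\tau-\Psi_{\tau'})(z')-(\Psi_\tau-\Psi_{\tau'})(z)+3\xi\\&\le\theta\tau\|D\|+3\theta\nu\sum_j|m_j|+3\theta^2\tau^2 .\end{aligned}$$

We have $\theta\tau\|D\|\le\|D\|^2/16+4\theta^2\tau^2$. The convex conjugate of $\log\cosh$ is at most $x^2$ on $[-1,1]$, so $3\theta|m_j|\le\log\cosh(m_j/2)+36\theta^2$. Since $36h\nu\le\tau^2$, it follows that $2\mathcal G\le\mathcal G+8\theta^2\tau^2$.

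The first two terms of $\mathcal G$ now give (5). The last two terms, divided by $\nu$, are at most $8\theta^2/\mu$, which is small by (2). Thus

$$\|M-I\|_F=O(\theta/\sqrt\mu),\qquad\|\bar X^{-1}D_H\|=O(\theta/\sqrt{\kappa\mu}).$$

Since $X^{-1}=\frac12(I+M)\bar X^{-1}$, this proves (6). ∎

### A.3 Proof of Theorem 3.3

Let $W_t=\sum_i\exp(r_i(z_t)_+)$. We show by induction that $z_t$ is a $\xi$-minimizer of $\Psi_{\tau_t}$ over the current $\mathcal Z$, and that

$$W_t\le ne^{4t/T},\qquad\sup_{v\in\mathcal V}v^\top u_t\le1+t/T. \tag{9}$$

This holds for $t=0$ by (3), since $z_0$ is an unconstrained minimizer. Assume it for $t$. Then $r_i(z_t)\le\log n+4\le L$, so every constraint added in step $t$ has the permitted form. Each is satisfied by $z_t$. Hence $z_t$ remains a $\xi$-minimizer as $\mathcal Z$ shrinks, and Lemma 3.2 applies to $z_t$ and $z_{t+1}$.

**Number of rounds.** Put $\varrho=\gamma/(8LT)$, so that $\xi=\varrho^2/16$. Suppose a round adds a constraint. Its candidate violates that constraint by more than $1/T$ for a score, or $1/(2T)$ for a side vector. The next candidate satisfies it. By Lemma 2.3, or by $\|v\|\le1/\gamma$, the two candidates are at distance at least $\varrho$.

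Their midpoint is feasible for the earlier problem. By strong convexity, the minimum value therefore rises by at least $\varrho^2/4-2\xi=\varrho^2/8$. By Lemma 2.4, each step has at most $1+8R^2/\varrho^2$ rounds.

**The induction step.** Call $i$ a violator of a candidate $z$ if $r_i(z)>r_i(z_t)_++1/T$. If the violators have mass above $1/T$ under $p^{(t)}$, the round misses them with probability at most $e^{-L}$. The probability that this happens in some round is at most $e^{-L/2}$, and we exclude this event.

The violators of $z_{t+1}$ then have mass at most $1/T$. By (5) and Lemma 2.3, no $(r_i)_+$ grows by more than $1$. Hence

$$W_{t+1}\le W_t\big(e^{1/T}+e/T\big)\le W_t\,e^{4/T}.$$

The oracle test gives the second half of (9).

**Output.** By (3) and (9), $a_i^\top u_T\le3L=\gamma R$ and $v^\top u_T\le2\le\gamma R$. Lemma 2.4 gives the distance bound.

**Cost of a round.** Project $u$ and the columns of $E$ onto the span of $y$, the columns of $I_H$ and the vectors of the working set. This preserves $X$ and all constraints, and does not increase $\Psi_\tau$. In an orthonormal basis of the span, we have a convex program with $\mathrm{poly}(L/\gamma)$ variables and constraints.

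By Lemma 2.4, its minimizer has norm $O(R)$. By (3), its feasible set contains the ball of radius $\gamma/4$ around $(\gamma y/2,I_H/2)$. On this ball the objective exceeds its minimum by at most $\mathrm{poly}(R)$. The ellipsoid method (Ben-Tal and Nemirovski, 2001) therefore returns a feasible $\xi$-minimizer in time $\mathrm{poly}(L/\gamma)$. The changes of basis cost $d\cdot\mathrm{poly}(L/\gamma)$. ∎

### A.4 Proof of Theorem 3.4

First consider an *ideal run*, which draws its indices exactly from $p^{(t)}$ and is independent of $J$ and $U$. Condition on an ideal run that satisfies Theorem 3.3. Its refresh times and the matrices in (7) are then fixed.

**Accuracy.** After the refresh test we have

$$|a_i^\top(\tilde u-u)|\le\frac{\sigma_i}{32},\qquad\|\tilde E^\top a_i\|=\Big(1\pm\frac1{64L}\Big)\|E^\top a_i\| .$$

By Gaussian concentration, $J^\top$ preserves the norm of $\tilde E^\top a_i$ up to a factor $1\pm\frac1{64L}$, except with probability $e^{-L}$.

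Given $J$, the entries of $\hat Y-Y$ are independent, centered, and each confined to an interval of length $q$. Since $\|a_i\|\le1$, Hoeffding's inequality bounds each entry of $a_i^\top(\hat Y-Y)$ by $q\sqrt L$, except with probability $2e^{-2L}$. This vector then has norm at most $q\sqrt{L(k+1)}\le1/(64L)$.

The estimated inner product and width are thus within $\sigma_i/8$ and $\sigma_i/(8L)$ of the true ones. Lemma 2.3 and a union bound show that, except with probability $e^{-L/2}$,

$$|(\hat r_i)_+-r_i(z_t)_+|\le1\qquad\text{for all }i\text{ and }t. \tag{10}$$

**Number of refreshes.** The refresh test and the pair $(\tilde u,\tilde E)$ do not change when the current $E$ is rotated. We may therefore rotate the states following an anchor so that $M_t=X_t^{-1}X_{t+1}\succ0$. Then

$$Q_{t+1}=M_t^{-1}Q_t,\qquad g_{t+1}=M_t^{-1}\big(g_t+X_t^{-1}(u_{t+1}-u_t)_H\big).$$

While the anchor is kept, $\|Q_t\|\le2$ and $\|g_t\|\le1$. So (6) gives

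$$\|Q_{t+1}-Q_t\|_F+\|g_{t+1}-g_t\|=O\big(\theta L^{3/2}/\sqrt\mu\big). \tag{11}$$

A refresh requires these increments to accumulate to at least $1/(64L)$. Since $T\theta\le2L$, there are $O(L^{7/2}/\sqrt\mu)=O(L^4\sqrt h)$ refreshes. Each costs $O(Nk)$.

**Work between refreshes.** Combine (5) and (11) with $\|E_t\|\le2\tau_t\sqrt\mu$. The factors $\sqrt\mu$ cancel, leaving

$$\|\tilde u_{t+1}-\tilde u_t\|+\|\tilde E_{t+1}-\tilde E_t\|_F=O(\theta\tau_tL^{3/2}).$$

The same bound holds for $\mathbb E\|Y_{t+1}-Y_t\|_F$. Heavy entries of $\hat Y$ do not change. A light entry changes with probability at most $|(Y_{t+1}-Y_t)_{jl}|/q$, and then updating the products and the tree costs $\tilde O(n_j)$. By Cauchy–Schwarz and $\sum_{t<T}\theta\tau_t\le R$, the expected total is

$$\tilde O\Big(R\Big(\sum_{j\notin H}n_j^2\Big)^{1/2}\Big).$$

Forming and rounding all the matrices $Y_t$ costs $d\cdot\mathrm{poly}(L/\gamma)$.

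**The actual run.** Fix $J$ and $U$. Whenever (10) holds at step $t$, rejection sampling returns an index with law exactly $p^{(t)}$, after at most $e^2$ trials in expectation. Each trial costs $\tilde O(dh)$. So the actual run can be coupled to the ideal one until the first failure of (10).

The two runs thus agree and succeed except with probability $2e^{-L/2}$, and the expected cost on this event is bounded by (8). Abort a run that exceeds a sufficiently large constant multiple of this budget, and restart with fresh randomness. By Markov's inequality, $O(\log(1/\delta))$ attempts give total failure probability at most $\delta$.

Finally, a light row has $n_j\le N/h$, so $\sum_{j\notin H}n_j^2\le N^2/h$. If $h=\lceil1/\gamma\rceil$, both parts of the first term in (8) are $\tilde O(N\gamma^{-1/2})$. Otherwise $h=d$ is smaller and there are no light rows. ∎

### A.5 Proof of Theorem 3.5

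We work in phases with $\Delta=2^{-j}B^2/\beta$, for $j=0,1,\dots$. Within a phase put

$$K_\Delta=\frac{B^2}{\beta\Delta},\qquad\omega=\frac\Delta{8B},\qquad\rho=\sqrt{\frac\Delta{4\beta}},\qquad\gamma=\frac1{150\sqrt{K_\Delta}},$$

so that $B\rho\gamma=\Delta/300$. Let $F(\alpha)=\mathcal O_A(\alpha)+\omega\sum_i\alpha_i$. We maintain

$$F(\alpha)\le\mathcal O_A(\alpha^\star)+\Delta, \tag{12}$$

which implies $\|\alpha\|_1\le8B$.

To initialize, minimize the linearization of $\mathcal O_A$ at $0$ over the vertices of $\{\alpha\ge0:\|\alpha\|_1\le B\}$. By convexity and smoothness, the result has suboptimality at most $B^2/(2\beta)$. So (12) holds for $j=0$.

**A feasibility problem.** Let $w_0=\nabla f(A\alpha)$ and consider the inequalities

$$-a_i^\top w-c_i-\omega\le0, \tag{13}$$

$$x^\top w-f(x)+F(\alpha)-\Delta/8\le0\qquad(\|x\|\le B). \tag{14}$$

Call $S$ *useful* if some nonnegative vector supported on $S\cup\operatorname{supp}\alpha$ has $F<F(\alpha)-\Delta/8$.

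*Claim.* If $S$ is not useful, then some $w^\circ$ with $\|w^\circ-w_0\|\le\rho$ satisfies (14), and (13) for all $i\in S$.

To prove this, let $\hat\alpha\ge0$ minimize the coercive function $F$ on that support, and put $w^\circ=\nabla f(A\hat\alpha)$. The optimality conditions give (13) on $S\cup\operatorname{supp}\alpha$. They also give $\sup_x(x^\top w^\circ-f(x))=-F(\hat\alpha)$, which implies (14). By smoothness and convexity,

$$\tfrac\beta2\|w_0-w^\circ\|^2\le f(A\alpha)-f(A\hat\alpha)-w^{\circ\top}A(\alpha-\hat\alpha)\le F(\alpha)-F(\hat\alpha)\le\Delta/8 .$$

This proves the claim.

**The conic instance.** Let $\rho\,b_i$ and $\rho\,b(x)$ be the left sides of (13) and (14) at $w=w_0$. If some $b_i>1$, the claim shows that $\{i\}$ is useful. Otherwise apply Theorem 3.4 in $\mathbb R^{d+1}$ with $y=(0,\dots,0,1)$, with columns

$$\tfrac1{\sqrt2}\big(-a_i,\ \max\{b_i,-1\}\big),$$

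and with side vectors $\mathcal V=\{(x,b(x))/B:\|x\|\le B\}$.

We check the hypotheses on $\mathcal V$. We have

$$\rho\,b(x)=\nabla F(\alpha)^\top\alpha-\big[f(x)-f(A\alpha)-w_0^\top(x-A\alpha)\big]-\Delta/8 .$$

The bracket lies in $[0,81B^2/(2\beta)]$. By (12), both $F(0)$ and $F(2\alpha)$ are at least $F(\alpha)-\Delta$, so smoothness gives $|\nabla F(\alpha)^\top\alpha|\le\Delta+32B^2/\beta$. Thus $|\rho\,b(x)|\le74B^2/\beta$. Every side vector therefore has norm at most $1+148\sqrt{K_\Delta}\le1/\gamma$.

An oracle call has $0\le u_{d+1}\le3R$ and maximizes a smooth concave function of $x$ over a ball. After $m$ Frank–Wolfe steps the error is $O(R\sqrt{K_\Delta}/m)$ (Jaggi, 2013). Each call thus takes time $(d+\mathcal T_f)\cdot\mathrm{poly}(L/\gamma)$.

Let $(u,S)$ be the solution of the conic subproblem.

**Case 1: $u_{d+1}\ge1/4$.** Put $w=w_0+\rho\,u_{1:d}/u_{d+1}$. It violates (13) by at most $6\rho\gamma$ and (14) by at most $4B\rho\gamma$. Therefore

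$$G(\alpha,w)\le F(\alpha)+\mathcal O_B(w)\le\frac\Delta8+B\omega+10B\rho\gamma\le\frac\Delta2 .$$

If $\Delta/2\le\varepsilon$, we return $(\alpha,w)$. Otherwise we begin the next phase. The display and $\mathcal O_B(w)\ge-\mathcal O_A(\alpha^\star)$ give (12) for that phase, since halving $\omega$ only lowers $F$.

**Case 2: $u_{d+1}<1/4$.** Then $S$ is useful. If it were not, the claim would put the point $\frac12\big((w^\circ-w_0)/\rho,\,1\big)$ in $\mathcal K_S$. Its squared distance from $y$ is at most $\frac12$, so we would have $\|u-y\|^2\le\frac9{16}$ and hence $u_{d+1}\ge\frac14$.

Given a useful set, run $O(K_\Delta)$ Frank–Wolfe steps from $0$ on $F$, over the nonnegative vectors supported on $S\cup\operatorname{supp}\alpha$ with $\ell_1$ norm at most $8B$. This domain contains the restricted minimizer, which satisfies (12). The result has $O(K_\Delta)$ nonzeros and lowers $F$ by at least $\Delta/16$. We take it as the new $\alpha$ and repeat. By (12), this happens at most 16 times in a phase.

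**Total cost.** There are at most $1+\log_2K$ phases, all with $K_\Delta\le K$. Each builds $O(1)$ conic instances of size $O(N)$, with $\gamma^{-1/2}=O(K^{1/4})$. Dividing the failure probability among these instances and applying Theorem 3.4 completes the proof. ∎
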